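\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rmq}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\kk}{\mathbf k}
\newcommand{\nn}{\mathbf n}
\newcommand{\D}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\yb}{\overline y}
\newcommand{\Xb}{\overline X}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf Exact controllability of incompressible Euler fluids in a closed container by heating alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inviscid Boussinesq system in a smooth bounded domain of $\R^2$ or $\R^3$. The whole wall is impermeable and no control acts on the velocity. The heated region may be arbitrarily small, but it must meet every component of the wall. Without heat diffusion, we prove that one scalar heat source steers the velocity and the temperature exactly between any two states of class $H^s$, $s\ge3$, in any time. The final flow map can be prescribed simultaneously, among the volume-preserving diffeomorphisms in the component of the identity. The only other restriction is the conservation of angular momentum in vertical solids of revolution. With heat diffusion, we obtain the same conclusions for the velocity and the flow map in $H^3$, and drive to zero any initial temperature in $H^2\cap H^1_0$. In that case the wall temperature is also controlled in the heated region, which must contain, on each component of the wall, a point where the wall is neither horizontal nor vertical.
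\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 93B05, 35Q31, 76B75, 93C20, 58D05

\section{Introduction}\label{S1}

Let $N=2$ or $3$ and let $\Om\subset\R^N$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nn$. Its topology is arbitrary. We fix a nonempty, relatively open subset $\omega$ of $\Ob$ and put $\gamma:=\omega\cap\Gamma$. The controlled system is
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t+(y\cdot\nabla)y=-\nabla p+\kk\,\theta,\quad \nabla\cdot y=0&\text{in }\Om\times(0,T),\\
\theta_t+y\cdot\nabla\theta=\kappa\Delta\theta+v&\text{in }\Om\times(0,T),\\
y\cdot\nn=0&\text{on }\Gamma\times(0,T),\\
y(0)=y_0,\quad\theta(0)=\theta_0&\text{in }\Om .
\end{array}\right.
\end{equation}
Here:
\begin{itemize}
\item $y$, $p$ and $\theta$ are the velocity, the pressure and the temperature.
\item The constant vector $\kk\neq0$ defines the vertical direction, and $\kappa\ge0$ is the heat diffusivity.
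\item The control $v$ is a scalar heat source, of either sign, supported in $\omega$.
\end{itemize}
No fluid enters or leaves $\Om$, and the control reaches the velocity only through buoyancy. We denote by $X$ the flow of $y$, so that $\partial_tX(a,t)=y(X(a,t),t)$ and $X(a,0)=a$.

Throughout, $s\ge3$ is an integer, $\|\cdot\|_m$ is the norm of $H^m(\Om)$, and
\[
V^m:=\{u\in H^m(\Om;\R^N):\ \nabla\cdot u=0\text{ in }\Om,\ u\cdot\nn=0\text{ on }\Gamma\}.
\]
The group of volume-preserving diffeomorphisms of $\Ob$ of class $H^s$ is $\D^s$, and $\D^s_0$ is the connected component of the identity.

There may be one quantity that heating cannot change. Let $\mathcal H$ be the space of \emph{horizontal rigid fields}, that is, of the fields $K(x)=Ax+b$ with $A^T=-A$ and $K\cdot\kk\equiv0$. A nonzero element of $\mathcal H$ is tangent to $\Gamma$ only when $N=3$ and $\Om$ is a solid of revolution about a vertical axis. In that case it is unique up to a factor, and we fix one, $K_*=c_*\,\kk\times(x-x_*)$, with $\|K_*\|_0=1$. In all other cases we put $K_*=0$. The angular momentum
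\[
J(y):=\int_\Om y\cdot K_*\,dx
\]
is constant along the solutions of \eqref{sys}, as one sees by multiplying the first equation by $K_*$.

For $\kappa=0$, we ask the following question.
\begin{quote}\it
Given $(y_0,\theta_0)$ and $(y_1,\theta_1)$ with $J(y_0)=J(y_1)$, and given $X_1\in\D^s_0$, is there a heat source supported in $\omega$ for which
\begin{equation}\label{final}
y(T)=y_1,\qquad\theta(T)=\theta_1,\qquad X(T)=X_1\ ?
\end{equation}
\end{quote}
The linearization at rest gives no help. Its vorticity cannot be modified outside $\omega$ and, when $N=3$, its vertical vorticity cannot be modified anywhere.

The exact boundary controllability of the Euler equations was proved by Coron \cite{Co} and Glass \cite{Gl}. Fern\'andez-Cara, Santos and Souza \cite{FSS}, whose paper is our starting point, extended it to the Boussinesq system with $\kappa=0$ in simply connected domains. They open a part of the wall and prescribe the normal velocity there, together with the velocity and the temperature of the incoming fluid. For $\kappa>0$ they control the velocity exactly and drive the temperature to zero, provided $\theta_0$ is small. In those arguments buoyancy is a perturbation, and the velocity has controls of its own.

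The removal of velocity controls has mostly been studied for viscous fluids. Local results with a reduced number of scalar controls are given in \cite{FGIP,Ca,CL}. Nersesyan and Rissel \cite{NR} proved the global approximate controllability of the viscous Boussinesq system on $\mathbb T^2$ by a heat source in a horizontal strip; see \cite{Ri} for a channel. For the Navier--Stokes equations, global exact controllability to trajectories by a force of fixed direction was recently obtained by Liao, L\"u, Wang and Zhang and, with another proof, by Huang, Liu, Zhang and Zhuo; see \cite[Section~1.2]{HLZZ}. These exact results concern parabolic systems, where smoothing is available to make up for lost derivatives. An ideal fluid has no smoothing. For instance, finitely many forces can control it approximately \cite{AS} but not exactly \cite{Sh2}. Approximate results on the positions of the particles can be found in \cite{GH,Ne}. We know of no earlier exact controllability result, even a local one, for an ideal incompressible fluid driven only by heating or only by a force of fixed direction.

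A point of $\Gamma$ is called \emph{oblique} if $\kk$ is neither tangent nor normal to $\Gamma$ at that point. Every component of $\Gamma$ has oblique points, because $|\kk\cdot\nn|$ takes on it both values $0$ and $|\kk|$. We use two assumptions on the heated region:
\begin{itemize}
\item[(H0)] $\omega$ meets every connected component of $\Gamma$.
\item[(H1)] $\omega$ contains an oblique point of every connected component of $\Gamma$.
\end{itemize}
They are equivalent if $\Gamma$ is real analytic. Our first result answers the question above.

\begin{thm}\label{T1}
Let $\kappa=0$ and assume {\rm(H0)}. Let $T>0$, let $y_0,y_1\in V^s$ satisfy $J(y_0)=J(y_1)$, and let $\theta_0,\theta_1\in H^s(\Om)$ and $X_1\in\D^s_0$. Then there are a control $v\in C^0([0,T];H^s(\Om))$, with compact support in $\omega\times(0,T)$, and a solution $(y,\theta)\in C^0([0,T];V^s\times H^s(\Om))$ of \eqref{sys} such that \eqref{final} holds.
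\end{thm}

The conditions on $J$, $X_1$ and $\omega$ are all necessary. Indeed, $J$ is conserved and $X(t)$ stays in $\D^s_0$. If $\omega$ misses a component of $\Gamma$, the set of values taken by $\theta$ on that component never changes. Note also that the controlled solution is as regular as the data.

\begin{coro}\label{C1}
If {\rm(H1)} holds and $\theta_0=\theta_1=0$, then $\theta$ can be chosen in Theorem~\ref{T1} with compact support in $\omega\times(0,T)$. Thus, under {\rm(H1)} and subject to $J(y_0)=J(y_1)$ and $X_1\in\D^s_0$, the velocity and the flow of the Euler equations are exactly controllable by a force supported in $\omega$ and parallel to $\kk$.
\end{coro}

The proof has four steps.
\begin{itemize}
\item Following Coron's return method, we build a trajectory from rest to rest. It uses an auxiliary force with $N$ components, supported in a ball. It carries every particle to $\omega$ and strains it there or on the wall, so that the direction $\kk$, seen from the particle, takes $N$ independent values.
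\item Along this trajectory, heating controls the linearized velocity up to a finite-dimensional space. Finitely many auxiliary forces supply the missing directions.
\item We replace all the auxiliary forces by oscillating buoyancy forces, using the convexification of Agrachev and Sarychev \cite{AS,Sh1}; see \cite{BDP} for another localized use of it. This technique normally gives approximate results. We apply it in Lagrangian variables, where the Euler equations are a smooth ODE by the theorem of Ebin and Marsden \cite{EM}. There the end-point maps converge in $C^1$, so exact surjectivity survives.
\item Scaling and the group structure of $\D^s_0$ make the result global.
\end{itemize}

The first three steps give the following local statement.

\begin{propo}\label{P1}
Let $\kappa=0$ and assume {\rm(H0)}. There are $\delta>0$ and a neighborhood $\mathcal U$ of $\Id$ in $\D^s$ such that the conclusion of Theorem~\ref{T1} holds with $T=1$ whenever
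\[
\|y_0\|_s,\ \|y_1\|_s,\ \|\theta_0\|_s,\ \|\theta_1\|_s\le\delta,\qquad J(y_0)=J(y_1),\qquad X_1\in\mathcal U .
\]
Every particle of the controlled flow lies in $\omega$ at some time in $(0,1)$. If {\rm(H1)} holds and $\theta_0=\theta_1=0$, then $\theta$ has compact support in $\omega\times(0,1)$.
\end{propo}

For $\kappa>0$ we consider the exact-null controllability problem of \cite{FSS}. As in that paper, $\theta=0$ on $\Gamma\setminus\gamma$ and the trace of $\theta$ on $\gamma$ is a control. The heat source now replaces all the velocity controls, and $\theta_0$ may be large.

\begin{thm}\label{T2}
Let $\kappa>0$ and assume {\rm(H1)}. Let $T>0$, let $y_0,y_1\in V^3$ satisfy $J(y_0)=J(y_1)$, and let $\theta_0\in H^2(\Om)\cap H^1_0(\Om)$ and $X_1\in\D^3_0$. Then there are $v\in L^2(0,T;H^1(\Om))$, supported in $\omega\times[0,T]$, and a solution of \eqref{sys} with
\[
y\in C^0([0,T];V^3),\qquad \theta\in C^0([0,T];H^2(\Om))\cap L^2(0,T;H^3(\Om)),
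\]
such that $\theta=0$ on $(\Gamma\setminus\gamma)\times(0,T)$ and
\[
y(T)=y_1,\qquad\theta(T)=0,\qquad X(T)=X_1 .
\]
\end{thm}

\begin{rmq}
If $\kk\theta$ is normal to a component of $\Gamma$ at all times, the circulation of $y$ along closed material curves in that component is conserved. Hence Theorem~\ref{T2} becomes false if one imposes $\theta=0$ on all of $\Gamma$, or if $\gamma$ meets some component only at points where the wall is horizontal. We do not decide the remaining case, in which $\gamma$ meets a component in vertical pieces and at no oblique point. Our controls differ from those in \cite{FSS}, so our theorems do not formally contain the ones proved there.
\end{rmq}

Section~\ref{S2} collects the tools and constructs the reference trajectory. Section~\ref{S3} deduces Theorem~\ref{T1} and Corollary~\ref{C1} from Proposition~\ref{P1}, which is proved in Sections~\ref{S4} and~\ref{S5}. Theorem~\ref{T2} is proved in Section~\ref{S6}.

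\section{Preliminary results}\label{S2}

We write $P$ for the Leray projector, $Q(u):=P((u\cdot\nabla)u)$, $(\nabla u)_{il}:=\partial_lu_i$ and $V^m_*:=\{u\in V^m:J(u)=0\}$. Observe that $J(Pu)=J(u)$ for every field $u$, that $J(\kk\theta)=0$, and that $J(Q(u))=0$ for $u\in V^s$.

We need the following facts from \cite{EM,BB}.

\begin{thm}\label{EM}
{\rm(i)} $\D^s$ is a topological group and a $C^\infty$ submanifold of $H^s(\Om;\R^N)$, with tangent bundle $T\D^s=\{(X,u\circ X):X\in\D^s,\ u\in V^s\}$. The flow of a field in $C^0([0,T];V^s)$ is a continuous curve in $\D^s$.

{\rm(ii)} The map $(u,X)\mapsto u\circ X$ is continuous from $H^m\times\D^s$ to $H^m$ for $0\le m\le s$. It is of class $C^l$ from $H^{s+l}\times\D^s$ to $H^s$ for every $l\ge0$.

{\rm(iii)} The maps
\[
P_XW:=\big(P(W\circ X^{-1})\big)\circ X,\qquad S(X,u\circ X):=\big((I-P)(u\cdot\nabla)u\big)\circ X
\]
are $C^\infty$ from $\D^s\times H^s$ and from $T\D^s$, respectively, to $H^s$. The pair $(U,S(X,U))$ is a vector field on $T\D^s$.
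\end{thm}

Since we apply $P_X$ to fields that are not tangent to $\Gamma$, we recall why it is smooth. Extend $\nn$ smoothly to $\R^N$ and let $z_1,\dots,z_r$ be a basis of the curl-free fields in $V^s$; they are smooth. Then $W'=P_XW$ is characterized by the following conditions: $\nabla W'(\nabla X)^{-1}$ is traceless, $\nabla(W'-W)(\nabla X)^{-1}$ is symmetric, $W'\cdot\nn(X)=0$ on $\Gamma$, and $\int_\Om(W'-W)\cdot z_i(X)=0$ for all $i$. They take the form $\mathsf A_XW'=\mathsf B_XW$, with bounded operators from $H^s$ to $H^{s-1}\times H^{s-1}\times H^{s-1/2}(\Gamma)\times\R^r$ that depend smoothly on $X$. The div-curl estimate shows that $\mathsf A_X$ is bounded below. Hence $P_X=(\mathsf A_X^*\mathsf A_X)^{-1}\mathsf A_X^*\mathsf B_X$.

Given a force $f(t)\in V^{s+2}$ and a function $\Theta(t)\in H^s(\Om)$, consider on $T\D^s$ the ODE
\begin{equation}\label{ode}
X'=U,\qquad U'=S(X,U)+f\circ X+P_X(\kk\Theta).
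\end{equation}
If $(X,U)$ is a solution with $X(0)=\Id$, then $y=U\circ X^{-1}$ is continuous with values in $V^s$, its flow is $X$, and
\begin{equation}\label{eul}
y_t+Q(y)=f+P(\kk\,\Theta\circ X^{-1}).
\end{equation}

The next two lemmas are standard.

\begin{lemma}\label{Lpers}
Let $F$ and $F_\nu$ be $C^1$ maps between Hilbert spaces, with $F_\nu\to F$ in $C^1$ on a neighborhood of $c_0$. Assume that $F(c_0)=0$ and that $DF(c_0)$ is onto. Then, for large $\nu$, there are $c_\nu\to c_0$ such that $F_\nu(c_\nu)=0$ and $DF_\nu(c_\nu)$ is onto.
\end{lemma}

\begin{proof}
Let $L$ be a bounded right inverse of $DF(c_0)$. On any sufficiently small closed ball centered at $0$, and for large $\nu$, the map $z\mapsto z-F_\nu(c_0+Lz)$ has a derivative of norm at most $1/2$ and sends the ball into itself. Its fixed point gives $c_\nu$, and $DF_\nu(c_\nu)L$ is invertible.
\end{proof}

\begin{lemma}\label{Lav}
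Let $G_0,\dots,G_r$ be vector fields on $T\D^s$, smooth in $(t,\xi,c)$, where $t\in[0,1]$, $\xi\in T\D^s$, and $c$ is a Hilbert space parameter near $c_0$. Let $\xi(t,c)$ solve $\xi'=G_0$, $\xi(0)=\xi_0$, and assume that $\xi(\cdot,c_0)$ exists on $[0,1]$. Let $\alpha^\nu_l$ be uniformly bounded continuous functions with $\int_0^t\alpha_l^\nu\to0$ uniformly in $t$. Then, for large $\nu$ and $c$ in a fixed neighborhood of $c_0$, the solution $\xi^\nu(t,c)$ of
\[
\xi'=G_0+\sum_{l=1}^r\alpha_l^\nu(t)G_l,\qquad\xi(0)=\xi_0,
\]
exists on $[0,1]$. Moreover, $\xi^\nu\to\xi$ uniformly and $\xi^\nu(1,\cdot)\to\xi(1,\cdot)$ in $C^1$.
\end{lemma}

\begin{proof}
Add $c$ to the unknowns, with $c'=0$, and let the initial value vary. Split $[0,1]$ into finitely many intervals, on each of which the reference curve stays well inside a coordinate ball where the $G_l$ and their derivatives of order at most two are bounded. It suffices to treat one interval.

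As long as they stay in the ball, the $\xi^\nu$ are uniformly Lipschitz in $t$, and so are the functions $G_l(t,\xi^\nu)$. An integration by parts shows that the primitives of $\alpha^\nu_lG_l(t,\xi^\nu)$ tend uniformly to zero. Gronwall's lemma gives $\xi^\nu\to\xi$, and in particular $\xi^\nu$ does not leave the ball.

The derivative $D^\nu$ of $\xi^\nu$ with respect to the initial value solves a linear equation with bounded coefficients. So $D^\nu$ and $\partial_\xi G_l(t,\xi^\nu)D^\nu$ are uniformly bounded and Lipschitz in $t$, in operator norm. The same argument gives the uniform convergence of $D^\nu$ in that norm.
\end{proof}

We also need a Runge-type property. Let $\mathcal P$ be the space of the $\varphi\in C^\infty(\Ob)$ with $\partial_\nn\varphi=0$ on $\Gamma$. For a ball $B'\subset\subset\Om$, let $\mathcal P(B'):=\{\varphi\in\mathcal P:\Delta\varphi\in C_c^\infty(B')\}$.

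\begin{lemma}\label{Lrunge}
{\rm(i)} The traces of the elements of $\mathcal P(B')$ are dense in $H^1(\Gamma)$.

{\rm(ii)} Let $b\in\Ob\setminus\overline{B'}$ and let $\varphi\in\mathcal P$ satisfy $\Delta\varphi(b)=0$. Then some element of $\mathcal P(B')$ has the same gradient and the same Hessian as $\varphi$ at $b$.
\end{lemma}

\begin{proof}
Let $\ell$ be a linear form on $\mathcal P$ that vanishes on $\mathcal P(B')$. In case (i), assume that $\ell$ is continuous for the $H^1(\Gamma)$ norm of the trace, and put $O=\Om$. In case (ii), assume that $\ell(\varphi)$ depends only on $\nabla\varphi(b)$ and $\nabla^2\varphi(b)$, and put $O=\Om\setminus\{b\}$.

Fix $\rho\in C_c^\infty(B')$ with integral one. For $g\in C^\infty(\Ob)$, let $\varphi_g\in\mathcal P$ be the solution with zero mean of $\Delta\varphi_g=g-\rho\int_\Om g$, and set $G(g):=\ell(\varphi_g)$. Then $\ell(\varphi)=G(\Delta\varphi)$ for all $\varphi\in\mathcal P$. Elliptic regularity gives $|G(g)|\le C\|g\|_0$. This holds for all $g$ in case (i), and for all $g$ vanishing in a fixed neighborhood of $b$ in case (ii).

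So $G$ is a distribution in $O$. It vanishes in $B'$. It is harmonic, since $G(\Delta\psi)=\ell(\psi)=0$ for $\psi\in C_c^\infty(O)$. As $O$ is connected, $G=0$ in $O$.

In case (i), density in $L^2$ gives $\ell=0$. Every smooth function on $\Gamma$ is the trace of an element of $\mathcal P$, so (i) follows.

In case (ii), density gives $G(g)=0$ whenever $g$ vanishes near $b$. A smooth $g$ with $g(b)=0$ is a limit of such functions in $C^{0,1/2}(\Ob)$, so $G(g)=0$ by the Schauder estimates. Thus $\ell(\varphi)=0$ whenever $\Delta\varphi(b)=0$, which proves (ii).
\end{proof}

\subsection{The auxiliary forces}

Fix an open ball $B$ with $\overline B\subset\omega\cap\Om$ and set
\begin{align*}
E_0&:=\{P(\kk\phi):\ \phi\in C_c^\infty(B)\},\\
E_1&:=\Big\{Pm:\ m\in C_c^\infty(B;\R^N),\ \textstyle\int m\cdot K=0\ \text{ for all }K\in\mathcal H\Big\},\\
E_2&:=\{Pm:\ m\in C_c^\infty(B;\R^N),\ J(m)=0\}.
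\end{align*}
Then $E_0\subset E_1\subset E_2$. The elements of $E_0$ are the buoyancy forces that can be created in $B$.

Each $e\in E_2$ is curl-free outside a compact subset of $B$. Hence $r(e):=(e\cdot\nabla)e-\frac12\nabla|e|^2$ belongs to $C_c^\infty(B;\R^N)$, and $Q(e)=Pr(e)$. An integration by parts gives
\begin{equation}\label{mom}
\int_\Om K\cdot r(e)\,dx=-\frac12\int_\Gamma|e|^2\,K\cdot\nn\,d\Gamma\qquad\text{for all }K\in\mathcal H .
\end{equation}
In particular, $Q(E_2)\subset E_2$.

If $K_*\ne0$, its curl is a nonzero constant. So every ball of $\Om$ contains the support of a smooth divergence-free field with $J=1$. We fix such a field $e_*$ supported in $B$, and put $e_*=0$ if $K_*=0$.

Let $\exp(e)$ be the time-one map of the field $e$, and let $\mathcal G$ be the group generated by the $\exp(e)$ with $e\in E_2$.

\begin{lemma}\label{Ljet}
{\rm(i)} $\mathcal G$ acts transitively on $\Om$ and on each component of $\Gamma$.

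{\rm(ii)} Let $b$ be a point of $\Om$ or an oblique point of $\Gamma$. There are $e_1,\dots,e_N\in E_2$ such that $e_i(b)=0$, the matrices $M_i=\nabla e_i(b)$ are symmetric, and the vectors $\mathrm e^{M_i}\kk$ form a basis of $\R^N$.
\end{lemma}

\begin{proof}
Let $b\in\Ob$ and take a ball $B'\subset B$ with $b\notin\overline{B'}$. If $\varphi\in\mathcal P(B')$, then $\Delta\varphi$ has zero mean. So $\Delta\varphi=-\nabla\cdot m$ for some $m\in C_c^\infty(B';\R^N)$, and $Pm=m+\nabla\varphi$. After adding to $m$ a divergence-free field supported in $B'$, we have $J(m)=0$. By Lemma~\ref{Lrunge}(ii), for every $\varphi\in\mathcal P$ with $\Delta\varphi(b)=0$ there is therefore $e\in E_2$ with
\[
e(b)=\nabla\varphi(b),\qquad\nabla e(b)=\nabla^2\varphi(b).
\]

If $b\in\Om$, the pair $(e(b),\nabla e(b))$ can thus consist of any vector and any symmetric traceless matrix. If $b\in\Gamma$, take $\varphi=\varphi_0\circ\pi+c\operatorname{dist}(\cdot,\Gamma)^2$ near $\Gamma$. Here $\pi$ is the nearest-point projection, $\varphi_0\in C^\infty(\Gamma)$, and $c$ is chosen so that $\Delta\varphi(b)=0$. This shows that $e(b)$ can be any tangent vector. It also shows that, with $e(b)=0$, the matrix $\nabla e(b)$ can be any symmetric traceless matrix having $\nn(b)$ as an eigenvector.

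The differential of $e\mapsto\exp(e)(b)$ at $0$, on a finite-dimensional space of fields, is $e\mapsto e(b)$. So the orbits of $\mathcal G$ are open in $\Om$ or in $\Gamma$, and (i) follows from connectedness.

For (ii), the span of the vectors $\mathrm e^{M}\kk$, over the admissible matrices $M$, contains $\kk$ and all the $M\kk$. This settles the case $b\in\Om$. At an oblique point, write $\kk=k_1\tau+k_2\nn$, with $\tau$ a unit tangent vector and $k_1k_2\ne0$. The matrix $\tau\otimes\tau-\nn\otimes\nn$ gives $k_1\tau-k_2\nn$, so the span contains $\tau$ and $\nn$. If $N=3$, the matrix $\tau\otimes\tau'+\tau'\otimes\tau$ with $\tau'=\nn\times\tau$ gives $k_1\tau'$.
\end{proof}

\subsection{Construction of a trajectory}\label{Straj}

A \emph{motion} on a time interval is a finite sum $\sum\alpha_l(t)e_l$, with $e_l\in E_2$ and $\alpha_l$ smooth and compactly supported in the interior of the interval. Motions can be concatenated, reversed and rescaled in time. Every element of $\mathcal G$ is the final flow of a motion.

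The idea of carrying each particle to the control region by potential flows comes from \cite{Co,Gl}. What we need in addition is property (c) below.

\begin{lemma}\label{Lblock}
Assume {\rm(H0)} and let $T_0>0$. There is a motion $\yb$ on $[0,T_0]$ whose flow $\Xb$ satisfies $\Xb(T_0)=\Id$ and has the following property. There are finitely many relatively open sets $O_j$ covering $\Ob$, intervals $I_j=[t_j,t_j']\subset(0,T_0)$ and functions $\mu_{j1},\dots,\mu_{jN}\in C_c^\infty(t_j,t_j')$ such that, for $a\in O_j$:
\begin{itemize}
\item[\rm(a)] $\Xb(a,t)\notin\overline B$ for $t\in I_j$.
\item[\rm(b)] $\Xb(a,t)\in\omega$ for $t\in I_j^*:=\bigcup_i\supp\mu_{ji}'$. Under {\rm(H1)}, this holds with $I_j^*:=I_j$.
\item[\rm(c)] The vectors $q_{ji}(a):=\int_{I_j}\mu_{ji}(t)\,\nabla\Xb(a,t)^T\kk\,dt$, $1\le i\le N$, form a basis of $\R^N$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $a\in\Ob$. If $a\in\Om$, choose $b=b'\in(\omega\cap\Om)\setminus\overline B$. If $a\in\Gamma$, choose on its component a point $b\in\omega$ and an oblique point $b'$, with $b=b'$ under (H1). Take $\Phi,\Phi'\in\mathcal G$ with $\Phi(a)=b$ and $\Phi'(b)=b'$. When $b=b'$, take $\Phi'=\Id$, realized by the zero motion. Let $e_i$ and $M_i$ be given by Lemma~\ref{Ljet}(ii) at $b'$.

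The \emph{long excursion} of index $i$ is the motion that performs $\Phi'$, then $\exp(e_i)$, then rests for one unit of time, and then undoes these two maps. The \emph{short excursion} is the same motion without the rest.

Perform first $\Phi$. Then perform the $2N$ excursions, each preceded and followed by its own unit of rest. Finally perform $\Phi^{-1}$. The final flow is the identity. Let $I$ be the time interval between the end of $\Phi$ and the start of $\Phi^{-1}$. During $I$, the particle $a$ is at $b$ or on $\Gamma$, so it avoids $\overline B$. It is at $b$ between the excursions, and throughout $I$ if $b=b'$.

Let $\mu_i$ rise from $0$ to $1$ during the rest before the long excursion of index $i$, and return to $0$ during the rest after it. Around the short excursion of index $i$, let $\mu_i$ do the same with the opposite sign and the same transition profiles. Put $\mu_i=0$ elsewhere. All contributions to $\int\mu_i\nabla\Xb(a,t)^T\kk\,dt$ cancel in pairs, except that of the rest inside the long excursion. The integral is therefore
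\[
\big(\nabla(\Phi'\circ\Phi)(a)\big)^T\mathrm e^{M_i}\kk ,
\]
and these $N$ vectors form a basis.

So (a)--(c) hold at $a$, hence in a neighborhood of $a$. Cover $\Ob$ by finitely many such neighborhoods, concatenate the corresponding motions, and rescale time.
\end{proof}

We call the motion of Lemma~\ref{Lblock}, with $T_0=1/6$, a \emph{block}. We fix a smooth partition of unity $(\chi_j)$ on $\Ob$ with $\supp\chi_j\subset O_j$.

When $K_*\ne0$, one more piece is needed in order to rotate the fluid without angular momentum.

\begin{lemma}\label{Lcat}
If $K_*\ne0$, there are $\Phi_*\in\mathcal G$ and $e'\in E_2$ with $J\big((\nabla\Phi_*)^{-1}\,e'\circ\Phi_*\big)\ne0$.
\end{lemma}

\begin{proof}
Take a nonzero divergence-free $e\in C_c^\infty(B;\R^3)$ with $J(e)=0$, and put $e':=P(\kk\times e)$. Since $\kk\times K_*$ is a gradient, $J(\kk\times e)=0$ and $e'\in E_2$. Also $e'\ne0$, because its curl is $-(\kk\cdot\nabla)e$. For $\Phi_*=\exp(\sigma e)$, the derivative at $\sigma=0$ of the quantity in the statement is
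\[
J\big((e\cdot\nabla)e'-(e'\cdot\nabla)e\big)=-2c_*\int_\Om e'\cdot(\kk\times e)\,dx=-2c_*\|e'\|_0^2\ne0 .
\]
So any small $\sigma\neq0$ will do.
\end{proof}

The \emph{reference trajectory} $\yb$ on $[0,1]$ is defined on six consecutive intervals of length $1/6$:
\begin{itemize}
\item On the first, third, fourth and fifth, it is a translate of the block.
\item On the second, it vanishes.
\item On the sixth, it vanishes if $K_*=0$. Otherwise it performs $\Phi_*$, rests, and performs $\Phi_*^{-1}$.
\end{itemize}
Its flow $\Xb$ is the identity at the ends of these intervals. The force $\overline f:=\yb_t+Q(\yb)$ is smooth and takes its values in a finite-dimensional subspace of $E_2$.

Let now $j$ run over the intervals $I_j$ of all four blocks. For a family $h=(h_{ji})$ of functions in $H^s(\Om)$, we set
\begin{equation}\label{Thetah}
\Theta^h(a,t):=\sum_{j,i}\mu_{ji}(t)\chi_j(a)h_{ji}(a),\qquad \mathcal S:=\bigcup_j\,(\supp\chi_j)\times I_j^* .
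\end{equation}
The compact set $\mathcal S\subset\Ob\times(0,1)$ projects onto $\Ob$, and $\Xb(\mathcal S)\subset\omega$. It contains the support of $\partial_t\Theta^h$ and, under (H1), that of $\Theta^h$.

The last lemma of this section will serve to change the temperature of all the particles.

\begin{lemma}\label{Lbeta}
Let $X:\Ob\times[0,1]\to\Ob$ be continuous. Assume that for each $a$ there is $t\in(0,1)$ with $X(a,t)\in\omega$. Then there is $\beta\in C^\infty(\Ob\times[0,1])$, equal to $1$ near $t=0$ and to $0$ near $t=1$, such that $X(\supp\beta_t)\subset\omega$.
\end{lemma}

\begin{proof}
Cover $\Ob$ by finitely many relatively open sets, each of which is sent into $\omega$ during some open time interval. Multiply each element of a subordinate partition of unity by a function of $t$ that passes from $1$ to $0$ inside the corresponding interval, and add the products.
\end{proof}

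\section{Proof of Theorem~\ref{T1}}\label{S3}

We assume Proposition~\ref{P1}. If $(y,\theta,v)$ solves \eqref{sys} on $[0,1]$ with diffusivity $\varepsilon\kappa$, then
\begin{equation}\label{scale}
\big(\varepsilon^{-1}y,\ \varepsilon^{-2}\theta,\ \varepsilon^{-3}v\big)(x,t/\varepsilon)
\end{equation}
solves it on $[0,\varepsilon]$ with diffusivity $\kappa$, and has the same final flow. In this section $\kappa=0$.

The subgroup generated by $\mathcal U\cap\mathcal U^{-1}$ is open and closed in $\D^s$, so it contains $\D^s_0$. Thus $X_1=Y_r\circ\dots\circ Y_1$ with all $Y_i\in\mathcal U$. By adding factors equal to $\Id$, we can take $r$ as large as we wish. Put $\varepsilon=T/r$, with $r$ so large that $\varepsilon\|y_l\|_s\le\delta$ and $\varepsilon^2\|\theta_l\|_s\le\delta$ for $l=0,1$.

For $i<r$, Proposition~\ref{P1} gives a controlled solution from $(\varepsilon y_0,\varepsilon^2\theta_0)$ to itself with final flow $Y_i$. It also gives one from $(\varepsilon y_0,\varepsilon^2\theta_0)$ to $(\varepsilon y_1,\varepsilon^2\theta_1)$ with final flow $Y_r$. Rescale these $r$ solutions by \eqref{scale} and concatenate them. The controls vanish near the junctions, and \eqref{final} holds. This proves Theorem~\ref{T1}. The last assertion of Proposition~\ref{P1} gives Corollary~\ref{C1}. \qed

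\section{Proof of Proposition~\ref{P1}. The linearized problem}\label{S4}

Consider the submanifold
\[
\mathcal M:=\Big\{(X,U)\in T\D^s:\ \int_\Om U\cdot K_*(X)\,da=0\Big\}.
\]
Its tangent space at $(\Id,0)$ is $V^s\times V^s_*$. It is invariant under \eqref{ode} when $J(f)=0$.

\begin{defi}\label{Deff}
A subspace $E\subset E_2$ is \emph{effective} if there are $d\ge0$, a point $c_0=(h_0,\lambda_0)$ with $\lambda_0\in\R^d$, and a smooth function $f(t,\lambda)$ with values in a finite-dimensional subspace of $E$, defined for $t\in[0,1]$ and $\lambda$ near $\lambda_0$, with the following properties. For $c=(h,\lambda)$, solve \eqref{ode} from $(\Id,0)$ with $f=f(\cdot,\lambda)$ and $\Theta=\Theta^h$. Then:
\begin{itemize}
\item[(i)] For $c=c_0$, the solution exists on $[0,1]$, ends at $(\Id,0)$, and satisfies $X(\mathcal S)\subset\omega$.
\item[(ii)] The end-point map $c\mapsto(X,U)(1)\in\mathcal M$ has a surjective derivative at $c_0$.
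\end{itemize}
\end{defi}

Our aim is to prove that $E_0$ is effective. This section treats the largest space.

\begin{propo}\label{P2}
Under {\rm(H0)}, the space $E_2$ is effective.
\end{propo}

The linearization of \eqref{eul} at $\yb$ is
\begin{equation}\label{lin}
\Lambda w:=w_t+P\big((\yb\cdot\nabla)w+(w\cdot\nabla)\yb\big)=P(\kk\,\Theta^h\circ\Xb^{-1})+g .
\end{equation}
For $w\in V^m$, $m\ge s$, write $(I-P)((\yb\cdot\nabla)w+(w\cdot\nabla)\yb)=-\nabla q$, where $q$ has zero mean. Then $\Delta q=-2\operatorname{tr}(\nabla\yb\,\nabla w)$ and $\partial_\nn q=2\,w\cdot(\yb\cdot\nabla)\nn$, whence
\begin{equation}\label{press}
\|q\|_{m+1}\le C\|w\|_m .
\end{equation}
As is classical (see \cite{Te}), the equation $\Lambda w=F$ is well posed in $V^m$, forward and backward in time, for $F\in L^1(0,1;V^m)$. Moreover, $\frac d{dt}J(w)=J(F)$.

\begin{lemma}\label{Llin}
Consider \eqref{lin} on the first block $[0,T_0]$. Let $\mathcal F$ be the space of motions on $[0,T_0]$, viewed as forces. There is a finite-dimensional subspace $\mathcal F_0\subset\mathcal F$ such that any $w_0\in V^s_*$ can be steered to any $w_1\in V^s_*$ by some $h$ and some $g\in\mathcal F_0$.
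\end{lemma}

\begin{proof}
By linearity, we can take $w_0=0$. Put
\[
\mathcal Lu:=u_t+(\yb\cdot\nabla)u+(\nabla\yb)^Tu,\qquad R:=\nabla\yb-(\nabla\yb)^T .
\]
The matrix $R$ is supported in a fixed compact subset of $B$. We have $\mathcal L\nabla q=\nabla(q_t+\yb\cdot\nabla q)$. Consequently, for any field $u$, divergence-free or not,
\begin{equation}\label{weber}
\Lambda(Pu)=P\mathcal Lu+P(R\,Pu),\qquad
\partial_t\big(\nabla\Xb^T\,u\circ\Xb\big)=\nabla\Xb^T(\mathcal Lu)\circ\Xb .
\end{equation}
The second identity is the one behind Kelvin's circulation theorem.

\smallskip
\emph{Step 1: the transport problem.} Let $Z_j\in H^s(\Om;\R^N)$. By Lemma~\ref{Lblock}(c), there are $h_{ji}\in H^s(\Om)$, depending linearly and continuously on $Z_j$, with $\sum_ih_{ji}q_{ji}=Z_j$ on $\supp\chi_j$. Put $\Theta_j:=\sum_i\mu_{ji}\chi_jh_{ji}$ and define $u_j\in C^0([0,T_0];H^s)$ by
\[
\big(\nabla\Xb^T\,u_j\circ\Xb\big)(t)=\int_0^t\Theta_j\,\nabla\Xb^T\kk\,dt' .
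\]
Then $\mathcal Lu_j=\kk\,\Theta_j\circ\Xb^{-1}$ and $u_j=0$ for $t\le t_j$. Using Lemma~\ref{Lblock}(a), we also get
\begin{equation}\label{uj}
u_j=0\ \text{ in }B\times I_j,\qquad \nabla\Xb^T\,u_j\circ\Xb=\chi_jZ_j\ \text{ for }t\ge t_j' .
\end{equation}

\smallskip
\emph{Step 2: the states reached with $h$ and $g\in\mathcal F$ are dense in $V^s_*$.} Let $w_1\in V^s_*$ and take $Z_j=w_1$ for all $j$. The field $u=\sum u_j$ satisfies $u(0)=0$ and $u(T_0)=w_1$. The function $\sigma(t):=J(u(t))$ is $C^1$ and vanishes at both ends. So $w:=Pu-\sigma e_*$ goes from $0$ to $w_1$, and $J(w)\equiv0$. By \eqref{weber},
\[
\Lambda w=P(\kk\,\Theta^h\circ\Xb^{-1})+Pm,\qquad m:=R\,Pu-(\mathcal L+R)(\sigma e_*).
\]
The field $m$ belongs to $C^0([0,T_0];H^s)$ and is supported in a fixed compact subset of $B$. Also $J(m)=\frac d{dt}J(w)=0$. By regularizing $m$ and correcting $J$ with $e_*$, we approximate $Pm$ in $L^1(0,T_0;V^s)$ by elements of $\mathcal F$. The density follows.

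\smallskip
\emph{Step 3: the states reached with $g=0$ form a closed subspace of finite codimension in $V^s$.} Let $w_1\in V^s$ and let $z$ solve $\Lambda z=0$, $z(T_0)=w_1$. Thus $\mathcal Lz+Rz=-\nabla q$, with $\|z\|_s+\|q\|_{s+1}\le C\|w_1\|_s$ by \eqref{press}. Apply Step 1 with $Z_j=(\nabla\Xb^T\,z\circ\Xb)(t_j')$. Put $\widetilde\chi_j:=\chi_j\circ\Xb^{-1}$ and
\[
z_j:=Pu_j\quad\text{for }t\le t_j',\qquad z_j:=P(\widetilde\chi_jz)\quad\text{for }t\ge t_j' .
\]
The two definitions agree at $t_j'$, by \eqref{uj}. Moreover, $z_j(0)=0$ and $\sum_jz_j(T_0)=w_1$. We claim that
\begin{equation}\label{rem}
\Lambda z_j=P(\kk\,\Theta_j\circ\Xb^{-1})+\rho_j,\qquad\sup_t\|\rho_j(t)\|_{s+1}\le C\|w_1\|_s .
\end{equation}

For $t<t_j$ we have $\rho_j=0$. For $t\in I_j$, \eqref{weber} gives $\rho_j=P(R\,Pu_j)$. Since $u_j$ vanishes in $B$, the field $Pu_j$ is harmonic there, and interior estimates give the bound.

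For $t>t_j'$ we have $\Theta_j=0$ and $\mathcal L(\widetilde\chi_jz)=\widetilde\chi_j\mathcal Lz$. Therefore
\[
\rho_j=P(q\nabla\widetilde\chi_j)-P\big(R\,(I-P)(\widetilde\chi_jz)\big).
\]
Here $(I-P)(\widetilde\chi_jz)=\nabla\psi$, with $\Delta\psi=z\cdot\nabla\widetilde\chi_j$ and $\partial_\nn\psi=0$. So $\|\nabla\psi\|_{s+1}\le C\|z\|_s$, and \eqref{rem} is proved.

With this $h$ and with $g=0$, the solution of \eqref{lin} that starts from $0$ ends at $w_1-\mathcal Tw_1$. Here $\mathcal Tw_1$ is the final value of the solution of $\Lambda w=\sum\rho_j$, $w(0)=0$. The linear operator $\mathcal T$ is bounded from $V^s$ to $V^{s+1}$, hence compact in $V^s$. The range of $I-\mathcal T$ is thus closed and of finite codimension, and so is every subspace that contains it.

\smallskip
\emph{Step 4: conclusion.} By Step 3, the space of states reached with $h$ and $g\in\mathcal F$ is closed. It is contained in $V^s_*$, so it equals $V^s_*$ by Step 2. Again by Step 3, finitely many forces $g$ suffice.
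\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
Let $g_1,\dots,g_d$ consist of the translates of a basis of $\mathcal F_0$ to the four blocks and, if $K_*\ne0$, of the force $\alpha'(t)e'$. Here $e'$ comes from Lemma~\ref{Lcat}, and $\alpha$ is a smooth function with integral one, supported in the period of rest of the sixth interval. Take
\[
f(t,\lambda)=\overline f(t)+\sum_l\lambda_lg_l(t),\qquad c_0=(0,0).
\]
The solution for $c=c_0$ is $(\Xb,\yb\circ\Xb)$, so (i) of Definition~\ref{Deff} holds.

Let $(X_\varepsilon,U_\varepsilon)$ be the solution for $c=\varepsilon(h,\lambda)$, let $y_\varepsilon$ be its Eulerian velocity, and let $(\dot X,\dot U)$ be its derivative with respect to $\varepsilon$ at $0$. We have $(y_\varepsilon-\yb)\circ X_\varepsilon=U_\varepsilon-\yb\circ X_\varepsilon$. By Theorem~\ref{EM}, $(y_\varepsilon-\yb)/\varepsilon$ converges in $C^0([0,1];V^s)$ to the field $w$ defined by
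\[
w\circ\Xb=\dot U-(\nabla\yb\circ\Xb)\dot X .
\]
Passing to the limit in \eqref{eul}, we see that $w$ solves \eqref{lin} with $g=\sum\lambda_lg_l$ and $w(0)=0$. Since $\dot U=\partial_t\dot X$, $\Xb(1)=\Id$ and $\yb(1)=0$, we obtain
\begin{equation}\label{dend}
\dot X(1)=\int_0^1(\nabla\Xb)^{-1}\,w\circ\Xb\,dt,\qquad\dot U(1)=w(1).
\end{equation}
We must show that these pairs fill $V^s\times V^s_*$.

Let $w_1\in V^s_*$. By Lemma~\ref{Llin}, we can steer $w$ from $0$ to $w_1$ on the first block. It keeps this value during the rest that follows. Steer it from $w_1$ to $0$ on the second block. On the third and fourth blocks, use the opposites of the controls used on the first and second. The contributions of the four blocks to the integral in \eqref{dend} cancel, and we reach $(w_1/6,0)$.

If $K_*\ne0$, the force $\alpha'e'$ alone produces $w=\alpha e'$. We then reach $((\nabla\Phi_*)^{-1}e'\circ\Phi_*,0)$, whose first component is not in $V^s_*$. So, in all cases, the range contains $V^s\times\{0\}$.

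Finally, the fourth block gives any value $w(5/6)\in V^s_*$, and the free evolution on $[5/6,1]$ is an automorphism of $V^s_*$. Hence $\dot U(1)$ can be any element of $V^s_*$.
\end{proof}

\section{Proof of Proposition~\ref{P1}. The nonlinear problem}\label{S5}

We now remove the auxiliary forces. For a subspace $E\subset E_2$, consider the convex cone
\[
\mathcal C(E):=\Big\{e_0-\sum_{l=1}^rQ(e_l):\ r\ge0,\ e_0,\dots,e_r\in E\Big\}
\]
and its closure $\overline{\mathcal C}(E)$ in $V^{s+2}$.

\begin{lemma}\label{Ldesc}
Let $E$ and $E'$ be subspaces of $E_2$ with $E'\subset\overline{\mathcal C}(E)$. If $E'$ is effective, so is $E$.
\end{lemma}

\begin{proof}
Let $f$ and $c_0$ be given by Definition~\ref{Deff} for $E'$. We modify $f$ twice. Each time, the end-point maps converge in $C^1$ near $c_0$ and the flows converge uniformly. By Lemma~\ref{Lpers}, applied in a chart of $\mathcal M$, properties (i) and (ii) are then preserved after a small change of $c_0$. The inclusion $X(\mathcal S)\subset\omega$ persists because $\mathcal S$ is compact and $\omega$ is open in $\Ob$.

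Expand $f$ in a basis, and write each term $a(t,\lambda)g$ as $(a+C)g+C(-g)$ with $C$ large. Near $\lambda_0$, this gives $f=\sum b_l(t,\lambda)^2g_l$, with $g_l\in E'$ and $b_l$ smooth. By Theorem~\ref{EM}, the solution of \eqref{ode} is a $C^2$ function of $c$ and of the $g_l\in V^{s+2}_*$. So we may replace the $g_l$ by nearby elements of $\mathcal C(E)$. After renumbering, we are reduced to the case
\[
f=f_0(t,\lambda)-\sum_{l=1}^rb_l(t,\lambda)^2Q(e_l),
\]
where $e_l\in E$ and $f_0$ is smooth with values in a finite-dimensional subspace of $E$.

For integers $\nu\ge1$, put
\[
z_\nu(t,\lambda):=\sqrt2\sum_{l=1}^rb_l(t,\lambda)\sin(2\pi l\nu t)\,e_l,\qquad f_\nu:=f_0+\partial_tz_\nu .
\]
The force $f_\nu$ takes its values in a finite-dimensional subspace of $E$. In \eqref{ode} with force $f_\nu$, use the unknown $W:=U-z_\nu\circ X$. Then $(X,W)\in T\D^s$, we have $W=U$ at $t=0$ and $t=1$, and
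\[
\begin{aligned}
X'&=W+z_\nu\circ X,\\
W'&=S(X,W+z_\nu\circ X)-(\nabla z_\nu\circ X)(W+z_\nu\circ X)+f_0\circ X+P_X(\kk\Theta^h).
\end{aligned}
\]
The right-hand side is a trigonometric polynomial in the phase $2\pi\nu t$. Its coefficients are vector fields on $T\D^s$, smooth in $(t,X,W,c)$ and independent of $\nu$.

The map $S$ is quadratic in its second argument, and
\[
S(X,e_l\circ X)-((e_l\cdot\nabla)e_l)\circ X=-Q(e_l)\circ X .
\]
Therefore the mean of the right-hand side over the phase is
\[
\big(W,\ S(X,W)+f\circ X+P_X(\kk\Theta^h)\big),
\]
which is the vector field of \eqref{ode} with force $f$. Lemma~\ref{Lav} gives the required convergence as $\nu\to\infty$.
\end{proof}

The waves used in the next proof also appear in \cite[Section~3.1]{HLZZ}, where they generate a stress for the Navier--Stokes equations. A related density argument for boundary traces is used there as well.

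\begin{lemma}\label{Lsat}
We have $E_1\subset\overline{\mathcal C}(E_0)$ and $E_2\subset\mathcal C(E_1)$.
\end{lemma}

\begin{proof}
\emph{First inclusion.} For $\phi\in C_c^\infty(B)$, the field $\kk\Delta\phi-\nabla(\kk\cdot\nabla\phi)$ is divergence-free and compactly supported. So it equals $P(\kk\Delta\phi)$ and belongs to $E_0$.

Let $\eta$ be a unit vector with $\eta\cdot\kk\ne0$. Choose a unit vector $\zeta\perp\eta$ with $\kk\in\operatorname{span}(\eta,\zeta)$. Let $a\in C_c^\infty(B)$ be real, and take the complex function $\phi=-\nu^{-2}a(x)\,\mathrm e^{i\nu\zeta\cdot x}$. The corresponding field is
\[
e^\nu=\mathrm e^{i\nu\zeta\cdot x}\big((\kk\cdot\eta)\,a\,\eta+\nu^{-1}a_1+\nu^{-2}a_2\big),
\]
where $a_1$ and $a_2$ are smooth and independent of $\nu$. Its real and imaginary parts lie in $E_0$. The exponential cancels in $e^\nu\otimes\overline{e^\nu}$, so that, in every $H^m$,
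\[
Q(\operatorname{Re}e^\nu)+Q(\operatorname{Im}e^\nu)=P\,\nabla\cdot\operatorname{Re}(e^\nu\otimes\overline{e^\nu})\longrightarrow(\kk\cdot\eta)^2\,P\,\nabla\cdot(a^2\eta\otimes\eta).
\]
Thus $-P\nabla\cdot(a^2\eta\otimes\eta)\in\overline{\mathcal C}(E_0)$. By continuity, this holds for every unit vector $\eta$.

The sum of these elements over an orthonormal basis is $-P\nabla(a^2)=0$. So their opposites also belong to the cone. Every function in $C_c^\infty(B)$ is a difference of two squares of such functions. Hence $\overline{\mathcal C}(E_0)$ contains $Pm$ for all fields
\[
m=\kk\phi+\nabla\cdot\Sigma,\qquad\phi\in C_c^\infty(B),\quad\Sigma=\Sigma^T\in C_c^\infty(B;\R^{N\times N}).
\]
A distribution in $B$ that annihilates all these $m$ is horizontal and has zero symmetric gradient, so it belongs to $\mathcal H$. By the Hahn--Banach theorem, these $m$ are dense among the test fields in $B$ that are orthogonal to $\mathcal H$. The first inclusion follows.

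\smallskip
\emph{Second inclusion.} Each $e\in E_1$ defines a linear form $K\mapsto\frac12\int_\Gamma|e|^2K\cdot\nn$ on the finite-dimensional space $\mathcal H/\R K_*$. We claim that the finite sums of these forms fill the dual space.

They form a convex cone. If the claim were false, this cone would lie in a half-space, and there would be $K\in\mathcal H$ with $K\cdot\nn\not\equiv0$ and
\begin{equation}\label{sign}
\int_\Gamma|e|^2\,K\cdot\nn\,d\Gamma\le0\qquad\text{for all }e\in E_1 .
\end{equation}
Since $\int_\Gamma K\cdot\nn=0$, we have $K\cdot\nn>0$ on a small coordinate patch $\Gamma'\subset\Gamma$.

For $m\in C_c^\infty(B;\R^N)$, write $Pm=m+\nabla\varphi$. The functions $\varphi$ obtained in this way are exactly those of $\mathcal P(B)$, and $Pm=\nabla_\Gamma\varphi$ on $\Gamma$. Their traces are dense in $H^1(\Gamma)$, by Lemma~\ref{Lrunge}(i). Requiring $m\perp\mathcal H$ imposes finitely many linear conditions. So the closure of the remaining traces has finite codimension in $H^1(\Gamma)$, and it contains a nonzero $\varphi_0\in C_c^\infty(\Gamma')$. Then \eqref{sign} gives $\int_\Gamma|\nabla_\Gamma\varphi_0|^2K\cdot\nn\le0$, which is absurd. The claim is proved.

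Let now $m\in C_c^\infty(B;\R^N)$ with $J(m)=0$. The map $K\mapsto\int m\cdot K$ is a linear form on $\mathcal H/\R K_*$. By the claim and \eqref{mom}, there are $e_l\in E_1$ such that $m+\sum r(e_l)$ is orthogonal to $\mathcal H$. Thus $Pm+\sum Q(e_l)\in E_1$, that is, $Pm\in\mathcal C(E_1)$.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{P1}]
By Proposition~\ref{P2} and Lemmas~\ref{Ldesc} and~\ref{Lsat}, the space $E_1$ is effective, and then so is $E_0$.

Multiply the corresponding force by cut-off functions in $C_c^\infty(0,1)$ that are bounded and tend to $1$ in $L^1$. By Lemmas~\ref{Lav} and~\ref{Lpers}, we may assume that it vanishes near $t=0$ and $t=1$. It then has the form
\[
f(t,\lambda)=P\big(\kk\,\phi(\cdot,t,\lambda)\big),
\]
where $\phi$ is smooth and supported in a fixed compact subset of $B\times(0,1)$.

Let $X^0$ be the flow for $c=c_0$. Since $X^0(\mathcal S)\subset\omega$, Lemma~\ref{Lbeta} applies to it and provides a function $\beta$. For small $y_0\in V^s$ and $\theta_0,\vartheta\in H^s(\Om)$, solve \eqref{ode} from $(\Id,y_0)$ with the force $f(\cdot,\lambda)$ and with
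\[
\Theta=\Theta^h+\beta\theta_0+(1-\beta)\vartheta .
\]
Consider the smooth retraction of $T\D^s$ onto $\mathcal M$ given by
\[
\Psi(X,U):=\Big(X,\ U-\Big(\int_\Om U\cdot K_*(X)\,da\Big)K_*(X)\Big).
\]
The map $(c,y_0,\theta_0,\vartheta)\mapsto\Psi((X,U)(1))$ is smooth near $(c_0,0,0,0)$. At that point its value is $(\Id,0)$ and its derivative with respect to $c$ is onto.

Take $\vartheta=\theta_1\circ X_1$. If $\delta$ and $\mathcal U$ are small, then $\vartheta$ and $y_1\circ X_1$ are small in $H^s$. The implicit function theorem gives $c$, as close to $c_0$ as we wish, such that
\[
\Psi((X,U)(1))=\Psi(X_1,y_1\circ X_1).
\]
For $y=U\circ X^{-1}$, this means that $X(1)=X_1$ and $y(1)-y_1\in\R K_*$. Since $J(y(1))=J(y_0)=J(y_1)$, we get $y(1)=y_1$. After reducing $\delta$ and $\mathcal U$, we also have $X(\mathcal S\cup\supp\beta_t)\subset\omega$. In particular, every particle visits $\omega$.

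Finally, define
\[
\theta:=\Theta\circ X^{-1}+\phi,\qquad v:=(\partial_t\Theta)\circ X^{-1}+\phi_t+y\cdot\nabla\phi .
\]
Both functions belong to $C^0([0,1];H^s(\Om))$. By \eqref{eul} and the chain rule, \eqref{sys} holds with $\kappa=0$. We have $\theta(0)=\theta_0$ and $\theta(1)=\vartheta\circ X_1^{-1}=\theta_1$. The support of $\partial_t\Theta$ lies in $\mathcal S\cup\supp\beta_t$, so $v$ has compact support in $\omega\times(0,1)$. If (H1) holds and $\theta_0=\theta_1=0$, then $\supp\Theta\subset\mathcal S$, and $\theta$ also has compact support in $\omega\times(0,1)$.
\end{proof}

\section{Proof of Theorem~\ref{T2}}\label{S6}

In this section $\kappa>0$ and (H1) holds. The main point is to remove the initial temperature.

\begin{propo}\label{P3}
Let $T>0$, $y_0\in V^3$ and $\theta_0\in H^2(\Om)\cap H^1_0(\Om)$. For some $T'<T$, there is a controlled solution of \eqref{sys} on $[0,T']$ with $\theta(T')=0$, which satisfies the regularity, support and boundary conditions of Theorem~\ref{T2}.
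\end{propo}

Theorem~\ref{T2} follows from this. The flow at time $T'$ belongs to $\D^3_0$, and $J(y(T'))=J(y_1)$. Apply Corollary~\ref{C1} on $[T',T]$, with $s=3$, final velocity $y_1$ and final flow $X_1\circ X(T')^{-1}$. The resulting temperature has compact support in $\omega\times(T',T)$. So it also solves the equation with diffusion, once $v$ is replaced by $v-\kappa\Delta\theta$.

To prove Proposition~\ref{P3}, we use the classical theory of the Euler equations \cite{Te,BB}. For a force $F\in L^1(0,T;H^3)$, the equation $y_t+Q(y)=PF$ has a unique local solution, continuous with values in $V^3$. It continues as long as its norm stays bounded, and
\begin{equation}\label{e1}
\frac d{dt}\|y\|_3\le C\|y\|_3^2+C\|F\|_3 .
\end{equation}
If $y^*$ is a solution with values in $V^4$ and force $F^*$, then
\begin{equation}\label{e2}
\frac d{dt}\|y-y^*\|_3\le C\big(\|y^*\|_4+\|y-y^*\|_3\big)\|y-y^*\|_3+C\|F-F^*\|_3 .
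\end{equation}

We also need two facts about the linear problem
\begin{equation}\label{heat}
\vartheta_t+y\cdot\nabla\vartheta=\sigma\Delta\vartheta+g\ \text{ in }\Om\times(0,\tau),\qquad\vartheta=0\ \text{ on }\Gamma\times(0,\tau),\qquad\vartheta(0)=\vartheta_0 .
\end{equation}

\begin{lemma}\label{Lheat}
Let $\sigma>0$, $y\in C^0([0,\tau];V^3)$ and $\vartheta_0\in H^2\cap H^1_0$.

{\rm(i)} If $g\in L^2(0,\tau;H^1_0)$, then $\vartheta\in C^0([0,\tau];H^2)\cap L^2(0,\tau;H^3)$ and
\[
\sup_t\|\vartheta\|_2^2+\sigma\int_0^\tau\|\vartheta\|_3^2\,dt\le C\exp\Big(C\int_0^\tau\|y\|_3\,dt\Big)\big(\|\vartheta_0\|_2^2+[g]^2\big).
\]
Here $C$ depends only on $\Om$, and $[g]:=\min\big(\sigma^{-1/2}\|g\|_{L^2(H^1)},\ \|g\|_{L^1(H^2)}\big)$.

{\rm(ii)} There is $g$, supported in $\overline B\times[0,\tau]$, such that $\vartheta(\tau)=0$ and $\|g\|_{L^2(H^1)}\le C'\|\vartheta_0\|_0$. The constant $C'$ depends only on $\Om$, $B$, $\sigma$, $\tau$ and a bound for $\sup_t\|y\|_3$.
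\end{lemma}

\begin{proof}
(i) Let $A=-\Delta$ with Dirichlet conditions. Since $y$ is tangent to $\Gamma$, the operator $y\cdot\nabla$ is bounded from $D(A)$ to $D(A^{1/2})=H^1_0$. The variational theory in the triple $D(A^{3/2})\subset D(A)\subset D(A^{1/2})$ gives the stated regularity. It also gives
\[
\frac12\frac d{dt}\|A\vartheta\|_0^2+\sigma\|\nabla A\vartheta\|_0^2=(\nabla g,\nabla A\vartheta)-(A(y\cdot\nabla\vartheta),A\vartheta).
\]
We have $(y\cdot\nabla A\vartheta,A\vartheta)=0$, and the commutator $\Delta y\cdot\nabla\vartheta+2\nabla y:\nabla^2\vartheta$ is bounded in $L^2$ by $C\|y\|_3\|\vartheta\|_2$. The first term on the right is at most $\|g\|_1\|\nabla A\vartheta\|_0$, and it equals $(Ag,A\vartheta)$ when $g\in H^2$. Gronwall's lemma gives the estimate.

(ii) Take a ball $B_0\subset\subset B$. The heat equation with a bounded drift is null controllable from $B_0$, with a cost that depends on the drift only through its $L^\infty$ norm; see \cite{FI} and \cite[Theorem~4]{FSS}. So there is $g_0$, supported in $B_0$ and with $\|g_0\|_{L^2(L^2)}\le C'\|\vartheta_0\|_0$, whose solution $\vartheta^c$ vanishes at $\tau$.

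Let $\vartheta^f$ be the solution with $g=0$. Let $\rho(t)$ be smooth, equal to $1$ near $0$ and to $0$ near $\tau$. The function $\psi:=\vartheta^c-\rho\vartheta^f$ vanishes at $t=0$ and $t=\tau$, and its source is $g_0-\rho'\vartheta^f$. Hence
\[
\|\psi\|_{L^2(H^2)}+\|\vartheta^f\|_{L^2(H^1)}\le C'\|\vartheta_0\|_0 .
\]
Take $\chi\in C_c^\infty(B)$ equal to $1$ on $B_0$. Then $\vartheta:=\vartheta^c-\chi\psi$ vanishes at $\tau$ and solves \eqref{heat} with
\[
g=\chi\rho'\vartheta^f-\psi\,y\cdot\nabla\chi+2\sigma\nabla\chi\cdot\nabla\psi+\sigma\psi\Delta\chi .
\]
This source has the required support and bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P3}]
\emph{Step 1: making the temperature small in $L^2$.} Apply Proposition~\ref{P1} with $s=4$, zero data and $X_1=\Id$. We obtain a solution $(y^*,\theta^*,v^*)$ of the system without diffusion, of class $H^4$, with $y^*(0)=y^*(1)=0$. The functions $\theta^*$ and $v^*$ have compact support in $\omega\times(0,1)$. Let $X^*$ be the flow of $y^*$, let $\beta$ be given by Lemma~\ref{Lbeta}, and put
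\[
\vartheta^*:=(\beta\theta_0)\circ(X^*)^{-1},\qquad g:=(\beta_t\theta_0)\circ(X^*)^{-1}.
\]
Both functions are continuous with values in $H^2\cap H^1_0$, and $g$ is supported in $\omega\times(0,1)$. They satisfy
\[
\vartheta^*_t+y^*\cdot\nabla\vartheta^*=g,\qquad\vartheta^*(0)=\theta_0,\qquad\vartheta^*(1)=0 .
\]

For small $\varepsilon>0$, we solve on $[0,1]$ the system
\begin{equation}\label{eps}
\left\{\begin{array}{ll}
y_t+Q(y)=P\big(\kk(\theta^*+\varepsilon^2\vartheta)\big),&y(0)=\varepsilon y_0,\\[2pt]
\vartheta_t+y\cdot\nabla\vartheta=\varepsilon\kappa\Delta\vartheta+g,\quad\vartheta|_\Gamma=0,&\vartheta(0)=\theta_0 .
\end{array}\right.
\end{equation}
In this step, the constants may depend on the data but not on $\varepsilon$.

Let $\mathcal B$ be the closed ball of radius $1/\varepsilon$ in $L^2(0,1;H^3)$, with the weak topology. It is convex, compact and metrizable. Given $\widehat\vartheta\in\mathcal B$, solve the first equation with $\widehat\vartheta$ in place of $\vartheta$. By \eqref{e2}, for small $\varepsilon$ the solution exists on $[0,1]$ and
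\begin{equation}\label{close}
\sup_t\|y-y^*\|_3\le C\varepsilon .
\end{equation}
With this $y$, solve the second equation. Lemma~\ref{Lheat}(i) gives
\begin{equation}\label{bd}
\sup_t\|\vartheta\|_2\le C,\qquad\|\vartheta\|_{L^2(H^3)}\le C\varepsilon^{-1/2}.
\end{equation}
Thus $\vartheta\in\mathcal B$ for small $\varepsilon$.

The map $\widehat\vartheta\mapsto\vartheta$ is continuous. Indeed, along a weakly convergent sequence the velocities are bounded in $C^0([0,1];H^3)\cap H^1(0,1;H^2)$, hence relatively compact in $C^0([0,1];H^2)$. The temperatures are bounded in $L^2(0,1;H^3)\cap H^1(0,1;H^1)$. We can pass to the limit in both equations, and uniqueness identifies the limits. The Schauder--Tychonoff theorem gives a solution of \eqref{eps}.

The difference $\vartheta-\vartheta^*$ vanishes at $t=0$ and satisfies
\[
(\partial_t+y\cdot\nabla)(\vartheta-\vartheta^*)=\varepsilon\kappa\Delta\vartheta-(y-y^*)\cdot\nabla\vartheta^* .
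\]
By \eqref{close} and \eqref{bd}, the right-hand side is $O(\varepsilon)$ in $L^2(\Om)$. Therefore $\|\vartheta(1)\|_0\le C\varepsilon$.

The pair $(y,\theta^*+\varepsilon^2\vartheta)$ solves \eqref{sys} with diffusivity $\varepsilon\kappa$ and with the source
\[
v^*+(y-y^*)\cdot\nabla\theta^*-\varepsilon\kappa\Delta\theta^*+\varepsilon^2g .
\]
This source is supported in $\omega$ and is continuous with values in $H^2$. The temperature vanishes on $\Gamma\setminus\gamma$. After the scaling \eqref{scale}, we have a controlled solution on $[0,\varepsilon]$, with diffusivity $\kappa$, from $(y_0,\theta_0)$ to a state $(y',\theta')$ such that
\begin{equation}\label{state}
\theta'\in H^2\cap H^1_0,\qquad\|y'\|_3+\|\theta'\|_2\le M,\qquad\|\theta'\|_0\le M\varepsilon .
\end{equation}
The constant $M$ does not depend on $\varepsilon$.

\smallskip
\emph{Step 2: reaching zero.} We use a fixed-point argument of the same kind as in \cite[Section~6]{FSS}. Take $(y',\theta')$ as the initial state. For $\tau\le\min(1,T/3)$, let $\mathcal B'$ be the closed ball of radius $\tau^{-1/2}$ in $L^2(0,\tau;H^3)$, with the weak topology.

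Every $\widehat\vartheta\in\mathcal B'$ has norm at most $1$ in $L^1(0,\tau;H^3)$. By \eqref{e1}, if $\tau$ is small in terms of $M$, the Euler solution $y$ with force $\kk\widehat\vartheta$ and initial value $y'$ exists on $[0,\tau]$. Its $H^3$ norm is bounded by a constant that does not depend on $\tau$, $\varepsilon$ or $\widehat\vartheta$.

Consider \eqref{heat} with this $y$, with $\sigma=\kappa$ and $\vartheta_0=\theta'$, and with a source $g$ supported in $\overline B$ such that $\|g\|_{L^2(H^1)}\le1$. By Lemma~\ref{Lheat}(i), $\|\vartheta\|_{L^2(H^3)}\le C(M)$. We fix $\tau$, independently of $\varepsilon$, so small that $C(M)\le\tau^{-1/2}$.

Let $\mathcal N(\widehat\vartheta)\subset\mathcal B'$ be the set of the solutions obtained in this way that vanish at time $\tau$. This set is convex. By Lemma~\ref{Lheat}(ii) and \eqref{state}, it is nonempty for every $\widehat\vartheta\in\mathcal B'$ once $C'M\varepsilon\le1$. We fix such an $\varepsilon\le T/3$. The compactness argument of Step 1, together with the weak compactness of the sources, shows that $\mathcal N$ has a closed graph.

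By the Kakutani--Fan--Glicksberg theorem, there is $\vartheta\in\mathcal N(\vartheta)$. It gives a solution of \eqref{sys} on an interval of length $\tau$, whose temperature vanishes on $\Gamma$ and at the final time. Concatenating it with the solution of Step 1 proves the proposition, with $T'=\varepsilon+\tau<T$.
\end{proof}

\end{document}
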